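# Support Data Analysis of Kernel Ridgeless Regression with LAB RBF Kernels: An Iterated Logarithm Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ridgeless regression with Locally-Adaptive-Bandwidth (LAB) RBF kernels adds support data until the sample is fitted to a tolerance. Exact interpolation of $N$ noisy labels needs at least $N/(d+1)$ support data, so a vanishing support fraction might seem to certify that the noise has not been fitted. We show that it does not. For uniform inputs in dimension $d\ge2$, Gaussian noise of variance $\sigma^2$, and a mild bound on the coefficients, the least number of support data giving training error $B<\sigma^2$ is
$$(1+o(1))\,\frac{N\log(\sigma^2/B)}{2(d-1)\log\log N}.$$
In dimension one it is linear in $N$. Every asymptotically sparsest fit has prediction error distributed as $\mathcal N(0,\sigma^2-B)$ in the limit. Consequently, the associated $\ell_0$-regularized model passes from overfitting to consistency exactly at the penalty $2(d-1)\sigma^2\log\log N/N$. The proofs combine a sharp entropy estimate with a channel code built from Gaussians of many aspect ratios.

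## 1 Introduction

Kernel interpolation of noisy data is inconsistent in fixed dimension for the usual kernels, even with a tuned global bandwidth (Beaglehole et al., 2023). He et al. (2024) proposed to give each center its own vector of bandwidths, through the LAB RBF kernel
$$\mathcal K(x,x_j)=\exp\{-\|\theta_j\odot(x-x_j)\|_2^2\}.$$
Their estimator interpolates a subset of the sample, the *support data*, and its bandwidths are trained on the rest. They formulate the choice of the smallest adequate support set as a discrete optimization problem, treat it greedily, and explain generalization by the resulting sparsity.

However, the optimal value of that problem has not been studied. This leaves a basic question: **how many support data does it take to fit noise?** Counting parameters suggests order $N$, and this is a valid lower bound for exact interpolation. At any positive tolerance it fails when $d\ge2$. In particular,

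1. We determine the least number of support data, including the leading constant (Theorem 1). It is $N$ times Shannon's rate-distortion function, divided by $(d-1)\log\log N$.
2. We find the limiting prediction error of every asymptotically sparsest fit (Theorem 2). This locates the phase transition of the $\ell_0$-regularized model (Corollary 3).
3. We show that a factor $O(\log\log\log N)$ more support data suffices to fit every label to vanishing error while staying close to the regression function (Proposition 4). Both sharp results depend on anisotropy (Proposition 5).

Two ideas drive the analysis. First, a support datum stores information in the *aspect ratio* of its bandwidth vector, which has about $(\log N)^{d-1}$ distinguishable values. Second, if these aspect ratios can be decoded from a noisy superposition, then such superpositions approximate typical noise.

Section 2 defines the model and Section 3 interprets the formula. Section 4 states and proves the main results. Section 5 discusses earlier work, and Section 6 concludes.

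## 2 Kernel Ridgeless Regression with Few Support Data

Let $\mathcal X=[0,1]^d$ with $d$ fixed, and let $\mathbf z=\{(x_i,y_i)\}_{i=1}^N$ be the sample. We write $\|w\|_N^2=N^{-1}\sum_iw_i^2$ and $\mathcal E_{\mathbf z}(f)=\|y-f\|_N^2$. The projection of $\mathbb R$ onto $[-M,M]$ is $\pi_M$. "With high probability" (w.h.p.) means with probability tending to one.

### 2.1 Expansions and Ridgeless Estimators

An *atom* is a function $g_{c,\theta}(x)=\exp\{-\|\theta\odot(x-c)\|_2^2\}$ with $c\in\mathcal X$ and $\theta\in(0,\infty)^d$. An *expansion* is a finite sum $f=\sum_j\alpha_jg_{c_j,\theta_j}$, and $\mathcal R_0(f)$ is its number of terms. Let $\mathcal F_{s,A}$ be the class of expansions with at most $s$ terms and $\|\alpha\|_\infty\le A$.

Given support data $\mathcal Z_{sv}\subset\mathbf z$ and bandwidths $\Theta$, put $\mathbf K_\Theta=[g_{x_j,\theta_j}(x_i)]_{i,j\in\mathcal Z_{sv}}$. If this matrix is invertible, the *ridgeless LAB estimator* is
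$$f_{\mathcal Z_{sv},\Theta}=\sum_{j\in\mathcal Z_{sv}}\alpha_jg_{x_j,\theta_j},\qquad \alpha=\mathbf K_\Theta^{-1}\mathbf Y_{sv}.$$
Bandwidths are unrestricted, as in the algorithm of He et al. (2024). Their theory confines them to a fixed compact set.

### 2.2 Support Numbers

**Definition.** $N_{sv}(B,A)$ is the least size of a support set for which some ridgeless LAB estimator has $\mathcal E_{\mathbf z}\le B$ and $\|\alpha\|_\infty\le A$. $N_{\rm free}(B,A)$ is the least $s$ for which some $f\in\mathcal F_{s,A}$ has $\mathcal E_{\mathbf z}(f)\le B$.

Clearly $N_{\rm free}\le N_{sv}$. If the labels have a density given the inputs, then $N_{sv}(0,A)\ge N/(d+1)$ almost surely. Indeed, for each smaller support set the attainable label vectors form a smooth image of fewer than $N$ parameters.

## 3 Theoretical Interpretation

This section is heuristic and is not used in the proofs. Throughout the paper, put
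$$L=(d-1)\log\log N,\qquad R(B)=\tfrac12\log(\sigma^2/B).$$
There are about $Ne^L$ dyadic boxes of volume $1/N$ in $\mathcal X$. Choosing about $N/L$ of them conveys about $L$ nats per box. Describing Gaussian noise to distortion $B$ takes $NR(B)$ nats. This suggests $NR(B)/L$ support data.

A proof must overcome two difficulties. Atoms may cancel one another, which could convey more information than the count suggests. They are also nonnegative and local, and their coefficients are dictated by interpolation, which could make the count unattainable.

## 4 Support Number Analysis

### 4.1 Assumptions and Main Results

**Assumption 1.** The $x_i$ are independent and uniform on $\mathcal X$, and $y_i=f_\rho(x_i)+\xi_i$. The function $f_\rho$ is continuous. The $\xi_i$ are independent $\mathcal N(0,\sigma^2)$ variables, independent of the inputs.

**Assumption 2.** $A=A_N\to\infty$ and $\log\log A=o(\log\log N)$.

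Assumption 1 is in force throughout. Assumption 2 allows, for example, any power of $\log N$.

**Theorem 1.** *Let $d\ge2$ and $0<B<\sigma^2$.*

*(i) Under Assumption 2, both $N_{sv}(B,A)$ and $N_{\rm free}(B,A)$ equal $(1+o_P(1))\,NR(B)/L$. The upper bound requires only $A\to\infty$.*

*(ii) There is $c=c(d,\sigma,B)>0$ such that, for any $3\le A\le e^N$, w.h.p. $N_{\rm free}(B,A)\ge cN/\log\log(NA)$.*

Thus the order $N/\log\log N$ persists for coefficients as large as $\exp\{(\log N)^{O(1)}\}$.

**Theorem 2.** *Let $d\ge2$ and $0<B\le\sigma^2$, and let Assumption 2 hold. Let $\hat f$ be any expansion chosen from the sample such that*
$$\|\alpha\|_\infty\le A,\qquad \mathcal E_{\mathbf z}(\hat f)\le B+o_P(1),\qquad \mathcal R_0(\hat f)\le (R(B)+o_P(1))N/L.$$
*For a fresh uniform input $x$, the conditional law of $(x,\hat f(x)-f_\rho(x))$ given $\hat f$ converges weakly, in probability, to that of $(x,G)$. Here $G\sim\mathcal N(0,\sigma^2-B)$ is independent of $x$.*

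Hence, for fixed $M>\|f_\rho\|_\infty$, the excess risk $\|\pi_M(\hat f)-f_\rho\|_{L^2}^2$ tends in probability to $\mathbb E(\pi_M(f_\rho(x)+G)-f_\rho(x))^2$. This limit vanishes only if $B=\sigma^2$, and it tends to $\sigma^2-B$ as $M\to\infty$.

**Corollary 3.** *Let $d\ge2$ and let Assumption 2 hold. Consider any class of expansions with $\|\alpha\|_\infty\le A$ that contains all ridgeless LAB estimators obeying this bound. Fix $\tau>0$, and let $f_{\mathbf z,\lambda}$ minimize*
$$\mathcal E_{\mathbf z}(f)+\lambda\mathcal R_0(f),\qquad \lambda=2\tau L/N,$$
*over the class, up to $o_P(1)$. With $B=\min\{\tau,\sigma^2\}$, we have $\mathcal E_{\mathbf z}(f_{\mathbf z,\lambda})\to B$ and $\mathcal R_0(f_{\mathbf z,\lambda})L/N\to R(B)$ in probability. In particular, for $M>\|f_\rho\|_\infty$, the estimator $\pi_M(f_{\mathbf z,\lambda})$ is consistent if and only if $\tau\ge\sigma^2$.*

The algorithm of He et al. (2024) stops when *every* squared residual is at most $B$. The lower bounds above apply to this stricter rule. The next result nearly matches them, and shows that the inconsistency in Theorem 2 is a price of minimality.

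**Proposition 4.** *Let $d\ge2$. W.h.p. there exists a ridgeless LAB estimator $f$ with $O(N\log L/L)$ support data and $\|\alpha\|_\infty\le\log N$ such that $\max_i|f(x_i)-y_i|=o(1)$ and $\|f-f_\rho\|_{L^1}=o(1)$.*

**Proposition 5.** *Let $0<B<\sigma^2$. There is $c>0$ such that the following hold w.h.p.*

*(i) If $d=1$, then $N_{\rm free}(B,\infty)\ge cN$.*

*(ii) If each $\theta_j$ has equal coordinates and $3\le A\le e^N$, then reaching $\mathcal E_{\mathbf z}\le B$ takes at least $cN/\log\log(A\log N)$ atoms.*

Under Assumption 2, the bound in (ii) exceeds $N/L$ by an unbounded factor. Propositions 4 and 5 are proved in Appendices A and B.

### 4.2 Framework of the Analysis

The theorems follow from an entropy estimate and a construction.

**Proposition 6.** *Let $3\le A\le e^N$ and $u=\lceil\log A+\log\log N\rceil$. Let $\mathcal P$ consist of $2N$ independent uniform points of $\mathcal X$. W.h.p., for every $1\le s\le N$ there is a set $\mathcal C_s$ of functions on $\mathcal P$, determined by $\mathcal P$, with*
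$$\log|\mathcal C_s|\le s\,[L+C_d\log u+C_d\log(eN/s)].$$
*For each $f\in\mathcal F_{s,A}$, some $q\in\mathcal C_s$ satisfies $|q-\pi_u(f-f_\rho)|\le2/u$ on $\mathcal P$.*

**Proposition 7.** *If $d\ge2$, $0<D<B<\sigma^2$ and $A\to\infty$, then w.h.p. $N_{sv}(B,A)\le NR(D)/L$.*

We use two classical results.

- **Warren's bound** (Warren, 1968; in this form, Goldberg and Jerrum, 1995). If $m\ge p$, then $m$ polynomials of degree at most $K\ge1$ in $p$ real variables realize at most $(8eKm/p)^p$ sign vectors in $\{-,0,+\}^m$.
- **Talagrand's inequality** (Talagrand, 1996). For $\gamma=\mathcal N(0,\sigma^2I_n)$ and any law $P$, one has $W_2^2(P,\gamma)\le2\sigma^2\,\mathrm{KL}(P\|\gamma)$.

### 4.3 Entropy Estimation via Sign Patterns

**Proof of Proposition 6.** Constants here depend only on $d$. Call a multiple of the indicator of one point of $\mathcal P$ a *spike*.

*Very narrow atoms.* W.h.p. any two points of $\mathcal P$ differ by at least $N^{-3}$ in every coordinate. An atom with some $\theta_k>N^4$ is then at most $e^{-N^2/4}$ at all but one point. We replace such atoms by spikes, at total error $NAe^{-N^2/4}$.

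*Types.* For any other atom, let $m_k\ge0$ be the least integer with $\theta_k\le2^{m_k}$. Its *type* is a dyadic box $Q$ with sides $2^{-m_k}$ that contains its center. There are $N^{O(1)}$ types and $O(\log^dN)$ side-length vectors. Let $z=z_Q(x)$ be the affine coordinates that map $Q$ to $[0,1]^d$. Then
$$g=\exp\Big\{-\sum_k(w_kz_k-b_k)^2\Big\},\qquad 0\le b_k\le w_k\le1.$$
Moreover $w_k>1/2$ unless $m_k=0$, in which case $z_k\in[0,1]$ on $\mathcal X$. So $g\le e^{-\|z\|_\infty^2/16}$ at points of $\mathcal X$ with $\|z\|_\infty\ge2$.

For $r\ge2$, put $Q^r=\{\|z_Q\|_\infty\le r\}$. On $Q^r$ the exponent is $O(r^2)$, so a Taylor polynomial of the exponential of degree $O(r^2)$ has error at most $e^{-r^2}$. Let $g^{[r]}$ be this approximation on $Q^r$, extended by zero. Then
$$|g-g^{[r]}|\le e^{-r^2/32}e^{-\|z_Q\|_\infty^2/32}\ \text{ on }\mathcal X,\qquad \sum_Qe^{-\|z_Q(x)\|_\infty^2/32}\le C\log^dN.\tag{1}$$

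*Heavy types.* Put $\kappa=\lceil\log^{d+1}(NA)\rceil$. Call a type *heavy* if at least $\kappa$ atoms of $f$ have it. For these atoms take $r^2=64\log(NA)$, at total error at most $1/(NA)$. The sum of the approximants of one heavy type is a polynomial of degree $O(\log(NA))$ on $Q^r$. It therefore lies in a linear space of dimension at most $\kappa$ that depends only on $Q$.

*Other types.* Here take $r^2=C'u$. By (1), the total error is at most $C\kappa A(\log N)^de^{-C'u/32}$, which is at most $1/(2u)$ for large $C'$. If $Q^r$ contains at most one point of $\mathcal P$, the approximant is a spike. Otherwise call $Q$ *occupied*.

At most $2^m(m+1)^{d-1}$ dyadic boxes have volume $2^{-m}$. With $V=2N(2r)^d$, the expected number of occupied boxes is thus at most
$$\sum_{m\ge0}2^m(m+1)^{d-1}\min\{1,V^24^{-m}\}\le CNu^{d/2}e^L.\tag{2}$$
By Markov's inequality, w.h.p. there are at most $Nu^de^L$ of them.

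*Counting.* We have approximated $f$ within $1/u$ on $\mathcal P$. Record its heavy types, in at most $(N^{O(1)})^{s/\kappa}\le e^{Cs}$ ways. Record the multiset of its remaining occupied types and spike positions, in at most $(CNu^de^L/s)^s$ ways.

Given these records, the values of the approximant are polynomials of degree $O(u)$ in at most $(2d+2)s$ real parameters. Subtract $f_\rho$, apply $\pi_u$, and round down to a multiple of $1/u$. The result is determined by the signs of $2N(2u^2+1)$ such polynomials. Warren's bound leaves at most $(Cu^3N/s)^{Cs}$ possibilities. Multiplying the three counts proves the claim. ∎

### 4.4 Constructing the Estimator by Channel Coding

We now prove Proposition 7. Write $R=R(D)$ and fix $\varepsilon\in(0,1/10)$. Constants $C$ depend only on $d,\sigma,D$. The symbols $O(\cdot)$ and $o(\cdot)$ may also depend on $\varepsilon$ and $f_\rho$. Throughout, $N$ is large, and integrals without a domain are over $\mathbb R^d$.

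**Step 1: amplitudes and shapes.** For a constant $\Gamma\ge1$, put
$$\eta=\frac\varepsilon\Gamma,\quad T=\Big\lceil\frac{\Gamma^2}{\varepsilon^2}\Big\rceil,\quad \delta=\frac\varepsilon{20},\quad s=T\Big\lfloor\frac{(1-7\varepsilon)NR}{TL}\Big\rfloor,\quad v=\frac\Gamma s.$$
Define $\sigma_j^2=\sigma^2e^{-2Rj/s}$, so that $\sigma_s^2=D$. Define $\beta_j>0$ by $\beta_j^2v=\sigma_{j-1}^2-\sigma_j^2$. Then $2RD/\Gamma\le\beta_j^2\le3R\sigma^2/\Gamma$. Fix $\Gamma$ so large that $\beta_j\le1$ and $2\beta_j\beta_l/D\le\varepsilon$ for all $j,l$.

Divide $\{1,\dots,s\}$ into $T$ equal *layers*, and let $t(j)$ be the layer of $j$. Put
$$m=\Big\lfloor\frac{\log_2N}{10dT}\Big\rfloor,\qquad \mathcal A=\Big\{a\in\mathbb Z^d:\sum_ka_k=0,\ \|a\|_\infty\le m\Big\},\qquad \theta_*=\sqrt{\pi/2}\,v^{-1/d}.$$
Then $|\mathcal A|\asymp e^L$. An atom of layer $t$ and *shape* $a\in\mathcal A$ has bandwidths
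$$\theta_1=\theta_*2^{a_1+4mt},\qquad\theta_2=\theta_*2^{a_2-4mt},\qquad\theta_k=\theta_*2^{a_k}\quad(k\ge3).$$
It satisfies $\int g^2=v$, $\int g=2^{d/2}v$ and $\min_k\theta_k\ge N^{1/(3d)}$.

To keep the kernel matrix well conditioned, we place different layers in different zones. Let $J=\lfloor\log_2\theta_*\rfloor$, $p_t=2^{J-2m+4mt}$ and $p'_t=2^{J-2m-4mt}$. For $0\le t\le T$ these integers tend to infinity. In layer $t$,
$$2^mp_t\le\theta_1\le2^{1-m}p_{t+1},\qquad 2^mp'_t\le\theta_2\le2^{1-m}p'_{t-1}.\tag{3}$$
Write $\|\cdot\|_{\mathbb Z}$ for the distance to the nearest integer, and $x^{(k)}$ for the coordinates of $x$. For $0\le t\le T$, let
$$S'_t=\{x\in\mathbb R^d:\ \|p_{t'}x^{(1)}\|_{\mathbb Z}\le\delta\text{ for }t<t'\le T,\ \ \|p'_{t'}x^{(2)}\|_{\mathbb Z}\le\delta\text{ for }1\le t'<t\}.$$
Put $S_0=S'_0\cap\mathcal X$ and, for $t\ge1$,
$$S_t=\{x\in S'_t\cap\mathcal X:\ \|p_tx^{(1)}\|_{\mathbb Z}\ge2\delta,\ \|p'_tx^{(2)}\|_{\mathbb Z}\ge2\delta\}.$$

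**Lemma 8.** *For $t\ge1$, $|S_t|\to(1-4\delta)^2(2\delta)^{T-1}$. For each fixed box $O\subset\mathcal X$, $|S_0\cap O|\to(2\delta)^T|O|$. Moreover, let $g$ be an atom of layer $t$ with center $c$.*

*(a) If $c\in S_t$ and $c'\in S_{t'}$ with $t'\ne t$, then $g(c')\le\exp(-\delta^24^m)$.*

*(b) If the shape is fixed and $c$ is uniform on $S_t$, then $\mathbb E\,g(x)^r\le(1+\varepsilon)\int g^r$ for every $x$ and $r=1,2$.*

*(c) Let $g'$ have a fixed layer and shape, and center $c'$. If the shape of $g$ is uniform on $\mathcal A$, then $\mathbb E\sup_{c,c'}\int gg'\le Cv/|\mathcal A|$.*

**Proof.** If $\chi:\mathbb R\to[0,1]$ has period $1/p$ and mean $\bar\chi$, integration by parts gives $|\int_{\mathbb R}\phi\chi-\bar\chi\int_{\mathbb R}\phi|\le\mathrm{TV}(\phi)/p$, where $\mathrm{TV}$ is total variation. Consecutive frequencies have ratio $2^{4m}\to\infty$, so repeated use of this bound gives both limits.

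The indicator of $S'_t$ is a product of functions with periods $1/p_{t+1}$ and $1/p'_{t-1}$. By (3), the same bound gives $\int_{S'_t}g(x)^r\,dc=((2\delta)^{T-1}+o(1))\int g^r$. Since $(1-4\delta)^{-2}<1+\varepsilon$, (b) follows.

For (a), if $t'<t$ then the first coordinates of $c$ and $c'$ differ by at least $\delta/p_t$. If $t'>t$, the second coordinates differ by at least $\delta/p'_t$. Now use (3).

For (c), put $\Delta_k=\log_2(\theta_k/\theta'_k)\in\mathbb Z$. Then
$$\int gg'\le\prod_k\frac{\sqrt\pi}{\max(\theta_k,\theta_k')}=2^{d/2}v\,2^{-\|\Delta\|_1/2}.$$
Distinct shapes give distinct $\Delta$, and the last factor is summable over $\mathbb Z^d$. ∎

**Step 2: centers.** The Gaussian kernel is universal and strictly positive definite (Steinwart and Christmann, 2008). So we can fix
$$h(x)=\sum_{r=1}^{s_0}\gamma_re^{-\|x-z_r\|_2^2},\qquad\|h-f_\rho\|_\infty\le\eta,$$
with distinct $z_r\in(0,1)^d$. Set aside $s+s_0$ blocks of $\lfloor\sqrt L\rfloor$ samples each. The other $n=N-o(N)$ samples are the *main* samples.

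In block $s+r$, choose the sample with input in $S_0$ that minimizes $\|x-z_r\|_2+|y-h(z_r)|$, and call its input $z'_r$. By Lemma 8, this sample exists w.h.p. and the minimum is $o_P(1)$.

For $j\le s$, draw an independent fair sign $\omega_j$. Let $c_j$ be the input of the first sample in block $j$ with $x\in S_{t(j)}$ and $|\xi-\omega_j\beta_j|\le\eta$. If there is none, declare $j$ *failed* and draw $c_j$ uniformly from $S_{t(j)}$. Failure has probability $o(1)$, uniformly in $j$. Each $c_j$ is uniform on its zone. By symmetry of the noise, all centers, signs and failure indicators are mutually independent.

Let $W$ collect all inputs, the noise in the blocks, and these auxiliary draws. Independently of $W$, draw independent uniform shapes $a_1,\dots,a_s\in\mathcal A$ and an independent $\zeta\sim\mathcal N(0,I_n)$. Let $g_j$ have center $c_j$, layer $t(j)$ and shape $a_j$. On the main inputs, define the artificial noise
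$$Y=\sum_{j=1}^s\omega_j\beta_jg_j+\sqrt D\,\zeta.$$

**Step 3: decoding the shapes.**

**Lemma 9.** *The conditional mutual information satisfies $I(a_1,\dots,a_s;Y\mid W)\ge(1-o(1))sL$.*

**Proof.** By the chain rule, it suffices to show $H(a_j\mid Y,W,a_1,\dots,a_{j-1})=o(L)$ uniformly in $j$. Let $\langle\cdot,\cdot\rangle$ be the Euclidean inner product on the main inputs, and put $\nu=nv\asymp L$. Since $s\le(1-6\varepsilon)nR/L$,
$$\beta_j^2\nu/\sigma_j^2=n(e^{2R/s}-1)\ge2L/(1-6\varepsilon).\tag{4}$$

For $a'\in\mathcal A$, let $g'$ have center $c_j$, layer $t(j)$ and shape $a'$. Define
$$\Sigma(a')=\omega_j\Big\langle g',\,Y-\sum_{l<j}\omega_l\beta_lg_l\Big\rangle,$$
$$\mathcal L=\{a':\ \langle g',g'\rangle\le(1+\varepsilon)\nu,\ \ \Sigma(a')\ge(1-\varepsilon)\beta_j\nu\}.$$
The list $\mathcal L$ is a function of $(Y,W,a_1,\dots,a_{j-1})$.

*The list is short.* Fix $a'$. Let $\mathcal G$ be generated by the main inputs and $(c_j,\omega_j,a_j)$. For $l>j$, put
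$$Z_l=\langle g',g_l\rangle,\qquad U_l=\sum_{i\ne i'}(g'g_l)(x_i)\,(g'g_l)(x_{i'}),\qquad U=\sum_{l>j}U_l.$$
Lemma 8(c) gives $\mathbb E\langle g',g_j\rangle\le C\nu/|\mathcal A|$. Next, $\mathbb EU_l\le n^2\mathbb E(\int g'g_l)^2$. Bound one factor by its supremum over centers. The other has mean at most $Cv^2$ over $c_l$, by Lemma 8(b). Lemma 8(c) then gives
$$\mathbb EU\le Cn^2sv^3/|\mathcal A|=O(L^2/|\mathcal A|).\tag{5}$$
So, outside an event of probability $O(L^2/|\mathcal A|)$, each of $\langle g',g_j\rangle$, $U$ and $\mathbb E[U\mid\mathcal G]$ is at most one.

We have $Z_l^2=\sum_i(g'g_l)(x_i)^2+U_l\le Z_l+U_l$, so $U\le1$ forces $Z_l\le2$. Outside the exceptional event, therefore, $\Sigma(a')\le1+\tilde\Sigma$, where
$$\tilde\Sigma=\omega_j\Big(\sum_{l>j}\omega_l\beta_l\min\{Z_l,2\}+\sqrt D\,\langle g',\zeta\rangle\Big).$$
The same identity for $Z_l^2$, with Lemma 8(b), gives
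$$\sum_{l>j}\beta_l^2\,\mathbb E[Z_l^2\mid\mathcal G]\le(1+\varepsilon)(\sigma_j^2-D)\langle g',g'\rangle+\mathbb E[U\mid\mathcal G].\tag{6}$$

Given $\mathcal G$, the summands of $\tilde\Sigma$ are independent and symmetric. Take $\mu=\beta_j/\sigma_j^2$, and use $\cosh x\le1+(1+\varepsilon)x^2/2$ for $|x|\le\varepsilon$. Whenever $\langle g',g'\rangle\le(1+\varepsilon)\nu$ and $\mathbb E[U\mid\mathcal G]\le1$, we obtain
$$\mathbb E[e^{\mu\tilde\Sigma}\mid\mathcal G]\le\exp\{\tfrac12(1+\varepsilon)^3\mu^2\sigma_j^2\nu+O(1)\}.$$
Now $1-\varepsilon-\frac12(1+\varepsilon)^3\ge\frac12(1-6\varepsilon)$. Chernoff's bound and (4) give
$$\mathbb P(a'\in\mathcal L)\le O(e^{-L})+O(L^2/|\mathcal A|).$$
Hence $\mathbb E|\mathcal L|=O(L^2)$.

*The list contains $a_j$.* W.h.p. $c_j$ is at distance at least $N^{-1/(4d)}$ from the boundary of $\mathcal X$. Given such a center and the shape, $\langle g_j,g_j\rangle$ has mean $(1-o(1))\nu$ and variance at most $\nu$. By (5) and (6), the difference $\Sigma(a_j)-\beta_j\langle g_j,g_j\rangle$ has second moment $O(\nu)$. Since $\nu\to\infty$, Chebyshev's inequality gives $\mathbb P(a_j\notin\mathcal L)=o(1)$.

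Conditioning on whether $a_j\in\mathcal L$ now bounds the entropy by
$$\log2+\log(1+\mathbb E|\mathcal L|)+\mathbb P(a_j\notin\mathcal L)\log|\mathcal A|=o(L).\qquad∎$$

**Step 4: passing to the true noise.** The main inputs are uniform and independent of the atoms, so $\mathbb EY_i^2\le D+\sum_j\beta_j^2v=\sigma^2$. The differential entropy of $Y$ given $W$ equals $I(a;Y\mid W)+\frac n2\log(2\pi eD)$. Therefore
$$\mathbb E\,\mathrm{KL}\big(P_{Y\mid W}\,\|\,\mathcal N(0,\sigma^2I_n)\big)\le nR-I(a;Y\mid W)\le8\varepsilon nR.$$
Apply Talagrand's inequality conditionally on $W$, and glue an optimal coupling to the law of $(W,a,\zeta)$. This realizes the main noise $\xi\sim\mathcal N(0,\sigma^2I_n)$ so that it is independent of $W$ and
$$\mathbb E\|\xi-Y\|_n^2\le C\varepsilon.\tag{7}$$
The sample keeps the law of Assumption 1, and the law of $(W,a,\zeta)$ is unchanged.

**Step 5: interpolating the support data.** Delete $j$ if it failed or if
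$$\sum_{l\ne j,\ t(l)=t(j)}g_l(c_j)>\eta.$$
By Lemma 8(b), deletion has probability at most $C\Gamma/(T\eta)+o(1)\le C\varepsilon$. Split $\sum_j\omega_j\beta_jg_j=F_{\rm kept}+F_{\rm del}$ accordingly. Deletion is independent of the signs and the main inputs, so
$$\mathbb E\|F_{\rm del}\|_n^2\le C\varepsilon\sum_j\beta_j^2v\le C\varepsilon.\tag{8}$$

Take as support data the samples at the $z'_r$, with all bandwidths equal to one, and the samples at the kept $c_j$. The kernel matrix has the form
$$\mathbf K_\Theta=\begin{pmatrix}K_0&E\\ E'&I+H\end{pmatrix}.\tag{9}$$
Here $K_0$ converges in probability to a positive definite matrix. In the maximum row-sum norm, $\|E'\|\le s_0$. Since $4^m$ grows like a power of $N$, Lemma 8(a) and the deletion rule give $\|E\|=o(1)$ and $\|H\|\le\eta+o(1)$. So w.h.p. $\mathbf K_\Theta$ is invertible and its inverse has bounded norm.

Let $\alpha^0$ consist of the $\gamma_r$ and the kept $\omega_j\beta_j$. In the sup norm, the first block of $\mathbf Y_{sv}-\mathbf K_\Theta\alpha^0$ is $o_P(1)$. The second is at most $3\eta+o_P(1)$, with one $\eta$ each from $h$, the center label, and $H$. Solving blockwise, the first block of $\alpha-\alpha^0$ is $o_P(1)$ and the second is w.h.p. at most $4\eta$.

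Hence w.h.p. $\|\alpha\|_\infty=O(1)\le A$, and $f=f_{\mathcal Z_{sv},\Theta}$ satisfies
$$|f-f_\rho-F_{\rm kept}|\le2\eta+4\eta\Phi\ \text{ on }\mathcal X,\qquad\Phi=\sum_{j\le s}g_j.\tag{10}$$
By Lemma 8(b), $\mathbb E\Phi(x)^2\le C\Gamma^2$ for every fixed $x$. On the main samples,
$$y-f=\sqrt D\,\zeta+(\xi-Y)+F_{\rm del}-(f-f_\rho-F_{\rm kept}).$$
As $\eta\Gamma=\varepsilon$, (7), (8) and (10) give $\|y-f\|_n\le\sqrt D+o_P(1)+\Delta$, where $\mathbb E\Delta^2\le C\varepsilon$.

At a sample in a block, (10) bounds the residual by $|\xi_i|+1+2\Phi(x_i)$. This has second moment $O(1)$, because $x_i$ is independent of all atoms $g_j$ but at most one. These $o(N)$ samples thus contribute $o_P(1)$ to $\mathcal E_{\mathbf z}(f)$.

Finally, $s+s_0\le NR/L$. Markov's inequality gives
$$\limsup_{N\to\infty}\mathbb P\big(N_{sv}(B,A)>NR/L\big)\le C\varepsilon/(\sqrt B-\sqrt D)^2.$$
The left side does not depend on $\varepsilon$, so it is zero. This proves Proposition 7. ∎

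### 4.5 Proof of Main Results

Generate $\mathcal P$ as $N$ pairs. Independent fair coins designate one point of each pair as the training input $x_i$ and the other as a ghost input $x'_i$. Condition on $\mathcal P$.

For a function $q$ on $\mathcal P$, let $\mathbb P_q$ be the law under which the coins are fair and the $\xi_i-q(x_i)$ are independent $\mathcal N(0,B)$ variables, independent of the coins. Its likelihood ratio $\Lambda_q$ with respect to the true law satisfies
$$\frac1N\log\Lambda_q=R(B)+\frac{\|\xi\|_N^2}{2\sigma^2}-\frac{\|\xi-q\|_N^2}{2B}.$$
For any finite set $\mathcal C$ determined by $\mathcal P$, any events $E_q$ and any $\gamma>0$, a union bound gives
$$\mathbb P\big(\exists q\in\mathcal C:\ \Lambda_q\ge e^{N(R(B)-\gamma)}\text{ and }E_q\big)\le|\mathcal C|\,e^{-N(R(B)-\gamma)}\max_q\mathbb P_q(E_q).\tag{11}$$

Suppose $f\in\mathcal F_{s,A}$ has $\mathcal E_{\mathbf z}(f)\le B+o_P(1)$, and let $q\in\mathcal C_s$ be given by Proposition 6. Since $\pi_u$ is a contraction and $u\to\infty$,
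$$\|\xi-q\|_N\le\|\xi-\pi_u(\xi)\|_N+\|y-f\|_N+2/u\le\sqrt B+o_P(1).$$
Therefore
$$N^{-1}\log\Lambda_q\ge R(B)-o_P(1).\tag{12}$$
Also, under Assumption 2, for fixed $\varrho>0$,
$$s=\lfloor\varrho N/L\rfloor\quad\Longrightarrow\quad\log|\mathcal C_s|\le(\varrho+o(1))N.\tag{13}$$

**Proof of Theorem 1.** The upper bound is Proposition 7 with $D\uparrow B$. For the lower bound in (i), take $\varrho=R(B)-2\gamma$ in (13), and let each $E_q$ be the certain event. The right side of (11) tends to zero. By (12), w.h.p. no $f\in\mathcal F_{s,A}$ has $\mathcal E_{\mathbf z}(f)\le B$.

For (ii), take $s=\lfloor cN/\log\log(NA)\rfloor$. For small $c$, Proposition 6 gives $\log|\mathcal C_s|\le NR(B)/2$, and the same argument applies. ∎

**Proof of Theorem 2.** Fix $b\in\mathbb R^d$, $t\in\mathbb R$ and $\varepsilon>0$. Define
$$V_i=e^{\mathrm i(b\cdot x_i+t\xi_i)}-e^{-Bt^2/2}\,e^{\mathrm i(b\cdot x'_i+tq(x'_i))}.$$
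Under $\mathbb P_q$ these variables are independent and bounded by $2$. They have mean zero because the coins are fair. By Hoeffding's inequality, $E_q=\{|N^{-1}\sum_iV_i|>\varepsilon\}$ has $\mathbb P_q(E_q)\le4e^{-N\varepsilon^2/16}$.

Take $\gamma=\varepsilon^2/64$ and $\varrho=R(B)+\gamma$ in (13). The right side of (11) tends to zero. By (12), w.h.p. $E_q$ fails for the $q$ associated with $\hat f$.

The ghost inputs are independent of $\hat f$, and $q$ is within $2/u$ of $\pi_u(\hat f-f_\rho)$ on them. Since $\varepsilon$ is arbitrary, the law of large numbers yields, in probability,
$$\int_{\mathcal X}e^{\mathrm i(b\cdot x+t\pi_u(\hat f-f_\rho)(x))}dx\ \longrightarrow\ e^{-(\sigma^2-B)t^2/2}\int_{\mathcal X}e^{\mathrm ib\cdot x}dx.$$
By Fubini's theorem, every subsequence has a further subsequence along which this holds almost surely for almost every $(b,t)$. Lévy's continuity theorem gives weak convergence. The projection can be dropped because $u\to\infty$. ∎

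**Proof of Corollary 3.** Put $b=\mathcal E_{\mathbf z}(f_{\mathbf z,\lambda})$ and $\varrho=\mathcal R_0(f_{\mathbf z,\lambda})L/N$. The upper bound of Theorem 1, at tolerances increasing to $B$, gives
$$b+2\tau\varrho\le B+2\tau R(B)+o_P(1).$$
In particular $(b,\varrho)$ is tight. By the lower bound, every subsequential limit law is carried by $\{b>0,\ \varrho\ge\max(R(b),0)\}$. On this set, $b+2\tau\varrho$ has the unique minimizer $(B,R(B))$. So $(b,\varrho)$ converges to this point, and Theorem 2 applies. ∎

## 5 Related Works

**Memorization.** Madden and Thrampoulidis (2024) show that exact interpolation by smooth two-layer networks takes a number of parameters linear in $N$. Sublinear memorization of discrete labels is possible with depth and bit extraction (Vardi et al., 2022). Theorem 1 gives a sublinear count, with its exact constant, for a single layer with bounded coefficients. We know of no earlier estimate of the LAB support number.

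**Random points and rectangles.** The closest geometric results are those of Chen et al. (2009) and Pach and Tardos (2013, Lemma 3.1). They show that every dense subset of a random planar set contains about $\log\log N$ points cut out by an axis-parallel rectangle. Appendix A adapts their digit-exposure argument. Their results concern the order of growth in the plane. Theorem 1 treats real labels and overlapping Gaussians, and identifies the constant in every dimension $d\ge2$.

**Sparse regression codes.** Exponentially decaying powers and successive decoding come from Joseph and Barron (2014). Such codes attain the Gaussian rate-distortion function when the dictionary has independent Gaussian entries (Venkataramanan et al., 2014). Our dictionary is local and generated by the inputs, so it needs a different analysis. Step 4 uses the principle that the output of a good channel code is close to Gaussian in relative entropy, and hence in transport distance (Polyanskiy and Verdú, 2014). Theorem 2 is an out-of-sample relative of results on the empirical distribution of good source codes (Weissman and Ordentlich, 2005).

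**Penalties and overfitting.** Sharp minimal penalties go back to Birgé and Massart (2007), and iterated-logarithm penalties to Hannan and Quinn (1979). Manoj and Srebro (2023) prove bounded but nonvanishing overfitting for minimum-description-length classifiers. Haas et al. (2023) obtain benign overfitting with a spike at every sample. Proposition 4 uses the same smooth-plus-spikes idea with only $o(N)$ spikes.

## 6 Conclusion

In dimension $d\ge2$, each LAB support datum can store $(d-1)\log\log N$ nats of noise, and under Assumption 2 asymptotically no more. This determines the support number, the risk of the sparsest fits, and the critical $\ell_0$ penalty.

The results are asymptotic and assume uniform inputs and Gaussian noise. The constructions prove existence and do not show that the greedy algorithm finds these fits. We have not removed the coefficient bound from the lower bounds for $d\ge2$. For the maximum-residual stopping rule, a factor $\log\log\log N$ separates our bounds.

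## Appendix A. Proof of Proposition 4

Put $w=2\lceil L^2\rceil+1$ and $k=\lfloor\log\log N/(36\log L)\rfloor$. Choose an integer $m$ with $4w^2N\le2^m<8w^2N$. A *cell* is a box $P=I_1\times I_2\times[0,1]^{d-2}$ with dyadic $I_1,I_2$ and volume $2^{-m}$. Let $P^*$ be its concentric $w$-fold dilate in the first two coordinates. The cell *isolates* an index set $I$ if $P^*$ contains exactly $k$ inputs, all lying in $P$ and indexed by $I$.

**Lemma 10.** *W.h.p. every $I\subset\{1,\dots,N\}$ with $|I|\ge N/L^2$ is isolated by some cell.*

**Proof.** Fix $I$. Put $\ell=\lceil3\log_2\log N\rceil$ and $\bar n=N2^{\ell-m}\ge\log^2N$. Consider stages $a=\ell,2\ell,\ldots\le m$. At stage $a$, condition on all second coordinates and on the first $a-\ell$ binary digits of all first coordinates.

This reveals the *row* of each input, meaning its dyadic rectangle of size $2^{\ell-a}\times2^{a-m}$. The next $\ell$ digits place the inputs independently into the $2^\ell$ cells of their rows. By Chernoff's bound, w.h.p. every row at every stage has at most $2\bar n$ inputs. This regularity event does not depend on $I$.

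At a regular stage, at least $2^{m-\ell}/(4L^2)$ rows have $\bar n/(2L^2)$ or more inputs from $I$. Keep a fraction $1/w$ of these rows whose vertical $w$-fold dilates are disjoint. In each, take $\lfloor2^\ell/w\rfloor$ cells whose dilates are disjoint and lie in the dilated row. This gives at least $N/(2L^2)$ cells. Each isolates $I$ with conditional probability at least
$$\binom{\lceil\bar n/(2L^2)\rceil}{k}2^{-\ell k}(1-w2^{-\ell})^{2w\bar n}\ge\tfrac12(16L^2w^2k)^{-k}\ge\tfrac12L^{-8k}.$$
The expected number of isolating cells among them is thus at least $NL^{-9k}$. Moving one input changes this number by at most two. By McDiarmid's inequality, it vanishes with conditional probability at most
$$\exp(-NL^{-18k}/2)\le\exp\big(-N/(2\sqrt{\log N})\big).$$

Each stage's outcome is known at the next stage, and there are $\Omega(\log N/\log\log N)$ stages. So the probability that all stages are regular and all fail is $o(2^{-N})$. A union bound over $I$ completes the proof. ∎

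Fix $\eta>0$ and take $h$ as in Step 2. Choose the $z'_r$ as there, but from the whole sample and with no zone restriction. Let $h'$ be $h$ with its centers moved to the $z'_r$.

Color every other index with $|\xi_i|\le\sqrt L$ by $\lfloor\xi_i/\eta\rfloor$. There are at most $L$ colors, and w.h.p. at most $N/L$ of these other indices are uncolored. By Lemma 10, we can remove isolated groups of $k$ indices from each color until fewer than $N/L^2$ remain in it. At most $2N/L$ indices are left over.

Make each leftover sample a support datum. Give it bandwidths so large that its atom is at most $N^{-3}$ at the other inputs and has integral at most $N^{-3}$. In each group, make one member a support datum with bandwidths $1/(L|I_1|)$, $1/(L|I_2|)$, $1/L,\dots,1/L$. Together with the $z'_r$, this gives $O(N\log L/L)$ support data, with a constant independent of $\eta$.

A group's atom is at least $1-d/L^2$ on its cell, and its integral over $\mathcal X$ is at most $1/(L^2N)$. Every input outside the group lies at a distance $r\ge L^2$ from the cell, measured in side lengths, and there the atom is at most $e^{-r^2/L^2}$. Sum over all cells of the $m+1=O(e^L)$ shapes. At any input, the atoms of the groups not containing it total at most $e^{-L}$.

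The kernel matrix therefore has the form (9) with $\|E\|,\|H\|=o(1)$. As in Step 5, the coefficients are uniformly within $o_P(1)$ of $\gamma_r$ at $z'_r$, and of $y_i-h'(x_i)$ at the other support data. W.h.p. all are at most $\log N$, and those of the groups are at most $2\sqrt L$.

The noise values within a group differ by at most $\eta$. Hence
$$\max_i|f(x_i)-y_i|\le3\eta+o_P(1),\qquad\|f-f_\rho\|_{L^1}\le\eta+o_P(1).$$
Letting $\eta\to0$ slowly enough proves the proposition. ∎

## Appendix B. Proof of Proposition 5

(i) A nontrivial linear combination of $s+1$ univariate Gaussians with distinct variances has at most $2s$ real zeros (Kalai et al., 2010). So, for $f\in\mathcal F_{s,\infty}$ and any $t$, the indicator $\mathbf 1\{f(x_i)\ge t\}$ changes at most $2s$ times along the sorted inputs. Otherwise we could lower $t$ slightly, replace this constant by a very wide Gaussian, and perturb the variances, contradicting the zero bound.

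Fix $B<B'<\sigma^2$ and a large integer $M$. Round $\pi_M(f)$ down to a multiple of $1/M$ and subtract $f_\rho$, obtaining $q$. If $\mathcal E_{\mathbf z}(f)\le B$, then w.h.p.
$$\|\xi-q\|_N\le\|y-\pi_M(y)\|_N+\sqrt B+1/M\le\sqrt{B'}.$$
The indicators at $2M^2+1$ levels determine $q$. So for $s\le N/4$ there are at most $\exp\{CM^2s\log(eN/s)\}$ such vectors. For $s=\lfloor cN\rfloor$ with $c$ small, this is at most $e^{NR(B')/2}$. Apply (11) with $B'$ in place of $B$.

(ii) All types in Section 4.3 are now cubes, so the factor $(m+1)^{d-1}$ in (2) disappears. Proposition 6 then holds without the term $L$. Take $s=\lfloor cN/\log u\rfloor$ and argue as for Theorem 1(ii). ∎
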